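\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Overcomplete Analysis Operator Learning:\\ Exact Recovery in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analysis operator learning seeks $K$ filters in $\RR^R$ such that each training signal is orthogonal to many of them. The model is mostly used with $K>R$, but recovery guarantees have been confined to square operators. We give a polynomial-time algorithm that recovers an overcomplete operator exactly from unlabeled signals. A deterministic theorem shows that a Procrustes filter update halves the error at every iteration, provided the codes are chosen so that their mismatch is nearly uncorrelated with the data. A corollary gives exact recovery after finitely many iterations. A probabilistic theorem supplies the initialization and verifies the hypotheses in the standard noiseless cosparse model. It covers every unit-norm tight frame with bounded redundancy and polynomially small coherence. It uses $R^3\log^2R$ signals, and each signal may be orthogonal to as many as $(1-o(1))R$ filters.
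\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} \emph{cosparse analysis model} describes a signal by the filters that annihilate it \cite{Nam}. With as many filters as dimensions, it is equivalent to sparse synthesis in a basis. With more filters it is a different model, and many algorithms have been proposed for learning such \emph{overcomplete} operators \cite{RPE,Yaghoobi,Hawe,Cai,SS}. A standard experiment plants an operator, draws signals orthogonal to random subsets of its filters, and checks whether the filters are recovered \cite{RPE,Yaghoobi,SS}. To our knowledge, it has remained open whether any efficient algorithm provably succeeds in this experiment when the operator is overcomplete and the number of zeros is proportional to the dimension.

We answer this question for incoherent tight frames. The starting point is an observation of Chun, Hong, Adcock and Fessler \cite{CHAF}: the error of a tight-frame filter update is controlled by the \emph{correlation} between the data and the mismatch in the codes. In their one-step analysis this correlation leaves an error floor. We choose codes that deliberately overshoot, so that the correlation cancels. This gives a \emph{deterministic} contraction, followed by \emph{exact} recovery. (See Theorem~\ref{t:det} and Corollary~\ref{c:exact}.) We then prove a \emph{high probability} guarantee that needs no initial estimate. (See Theorem~\ref{t:prob}.) Its main ingredient is an approximation of the projector onto the null space of a random subset of a deterministic frame.

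\section{Backgrounds and Preliminaries}

\subsection{Cosparse model with a tight-frame constraint}

We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $\|\cdot\|$ for the operator norm. The unknown operator is a unit-norm tight frame:
\begin{equation}\label{eq:untf}
D=[d_1,\dots,d_K]\in\RR^{R\times K},\qquad |d_k|=1,\qquad DD^T=\rho I,\qquad \rho:=K/R\ge1 .
\end{equation}
For $\Lambda\subset\{1,\dots,K\}$, let $Q_\Lambda$ be the orthogonal projector onto $\{d_k:k\in\Lambda\}^\perp$. Fix a \emph{cosparsity} $m<R$ and put
\[
\alpha:=m/K,\qquad r:=R-m,\qquad \omega:=R/r .
\]
In the random model, the training signals $x_1,\dots,x_L$ are independent copies of
\begin{equation}\label{eq:model}
x=\sqrt{\omega}\,Q_\Lambda g,
\end{equation}
where $\Lambda$ is a uniformly random set of size $m$ and $g\sim N(0,I)$ is independent of $\Lambda$. The factor $\sqrt\omega$ only fixes the scale. The learner knows $K$ and $m$ but does not see the sets $\Lambda$. At best, $D$ can be recovered up to the order and signs of its columns.

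\subsection{Filter update and mismatch correlation}

Given codes $z_l=D^Tx_l+e_l\in\RR^K$ with mismatches $e_l$, the filter update is the Procrustes problem
\begin{equation}\label{P1}
D^\star\in\operatorname*{argmin}_{D'}\ \sum_{l=1}^L|D'^Tx_l-z_l|^2\quad\text{subject to}\quad D'D'^T=\rho I. \tag{P1}
\end{equation}
It is solved by $\sqrt\rho$ times a polar factor of $\sum_lx_lz_l^T$. Its error satisfies
\begin{equation}\label{eq:chaf}
\|D^\star-D\|_F\le 2\,\frac{\|\sum_lx_le_l^T\|_F}{\lambda_{\min}(\sum_lx_lx_l^T)} .
\end{equation}
This is the bound of \cite[Thm.~1]{CHAF}, which has the constant $\sqrt5$ and a rank hypothesis. To obtain the form above, put $\Delta=D^\star-D$. Since $D$ is feasible, $\sum_l|\Delta^Tx_l-e_l|^2\le\sum_l|e_l|^2$. Hence $\lambda_{\min}(\sum_lx_lx_l^T)\|\Delta\|_F^2\le2\langle\Delta,\sum_lx_le_l^T\rangle$, and \eqref{eq:chaf} follows. The mismatches themselves need not be small.

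\subsection{A code update that cancels the correlation}\label{sec:iter}

Fix a tolerance $0<\zeta<\alpha$ and put $\eta:=\zeta^2$. For a unit vector $q$, let $S(q)$ consist of the $\lceil(\alpha-\zeta)L\rceil$ indices $l$ with the smallest $|q^Tx_l|$, with ties broken arbitrarily. Starting from a matrix $D^{(0)}$ with unit columns, we repeat three steps.
\begin{enumerate}
\item For each column $q=d_k^{(i)}$, set
\begin{equation}\label{eq:code}
z_{l,k}=(q^Tx_l)\big(1-\alpha^{-1}\one\{l\in S(q)\}\big).
\end{equation}
\item Solve \eqref{P1}.
\item Set $d_k^{(i+1)}=d_k^\star/|d_k^\star|$. If this vector is undefined or farther than $2\eta$ from $d_k^{(0)}$, set $d_k^{(i+1)}=d_k^{(0)}$ instead.
\end{enumerate}
Hard thresholding would multiply the small responses by zero. Rule \eqref{eq:code} multiplies them by the negative number $1-1/\alpha$, so that the multiplier averages to nearly zero over the training set.

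\section{Main Results: \\ Recovery of Overcomplete Analysis Operators}

The first theorem holds for any training set that meets four explicit conditions. Write $\hat\Sigma:=\frac1L\sum_lx_lx_l^T$.

\begin{theorem}\label{t:det}
Let $D$ satisfy \eqref{eq:untf}, and let $0<\alpha<1$, $M\ge1$ and $0<\zeta\le(\alpha/112)^4/M$. Suppose that there are sets $I_k\subset\{l:d_k^Tx_l=0\}$ such that, for every $k$,
\begin{align}
&\|\hat\Sigma-I\|\le\zeta,\qquad \Big\|\frac1{\alpha L}\sum_{l\in I_k}x_lx_l^T-(I-d_kd_k^T)\Big\|\le\zeta, \label{c1}\\
&\big||I_k|-\alpha L\big|\le\zeta L, \label{c2}\\
&\big|\{l\notin I_k:|d_k^Tx_l|\le\zeta\}\big|\le2\zeta L, \label{c3}\\
&\sup_{|q|=1}\frac1L\sum_l(q^Tx_l)^4\le M. \label{c4}
\end{align}
If $|d_k^{(0)}-d_k|\le\eta$ for all $k$, then the iterates of Section~\ref{sec:iter} satisfy
\[
\|D^{(i)}-D\|_F\le2^{-i}\|D^{(0)}-D\|_F\qquad\text{for all } i\ge0 .
\]
\end{theorem}

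The same signals are used at every iteration, and the radius $\eta$ does not depend on the dimension. Once the error is small enough, a null-space computation finishes the recovery.

\begin{corollary}\label{c:exact}
In the setting of Theorem~\ref{t:det}, suppose that $\gamma:=\min_k\min_{l\notin I_k}|d_k^Tx_l|>0$. If $2^i\ge\sqrt{8KL}/\gamma$, then for every $k$ the signals indexed by $S(d_k^{(i)})$ span exactly the hyperplane $d_k^\perp$.
\end{corollary}

To find $D^{(0)}$, we use the empirical fourth cumulant
\[
\hat\T_{abcd}:=\frac1L\sum_lx_{l,a}x_{l,b}x_{l,c}x_{l,d}-\hat\Sigma_{ab}\hat\Sigma_{cd}-\hat\Sigma_{ac}\hat\Sigma_{bd}-\hat\Sigma_{ad}\hat\Sigma_{bc}.
\]
For a matrix $G$, let $\hat\T(G)$ be the symmetric matrix with entries $\sum_{c,d}\hat\T_{abcd}G_{cd}$. Put $\kappa:=3\alpha/(1-\alpha)$. The complete algorithm is as follows.
\begin{enumerate}
\item[A)] Draw $N$ independent $R\times R$ matrices $G$ with i.i.d.\ standard normal entries. For each, compute a unit eigenvector $q$ for the largest eigenvalue of $\hat\T(G)$. Accept $q$ if $\hat\T(q,q,q,q)\ge\kappa(1-\eta^2/4)$.
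\item[B)] Form $D^{(0)}$ from a maximal set of accepted vectors whose pairwise inner products are less than $1/2$ in absolute value. Report failure unless there are $K$ of them.
\item[C)] Run $i=\lceil10\log_2R\rceil$ iterations of Section~\ref{sec:iter}. For each $k$, output a unit vector orthogonal to the signals indexed by $S(d_k^{(i)})$.
\end{enumerate}
We count operations on real numbers and treat eigenvalue and singular value decompositions as polynomial-time primitives.

\begin{theorem}\label{t:prob}
Fix $\varepsilon,\beta\in(0,1/2]$. There are constants $c=c(\beta)>0$, $\zeta=\zeta(\varepsilon)>0$, and $C_\star,R_0$ depending only on $(\varepsilon,\beta)$, with the following property. Let $R\ge R_0$, let $D$ satisfy \eqref{eq:untf}, and suppose that
\begin{equation}\label{eq:hyp}
\max_{j\ne k}|d_j^Td_k|\le R^{-\beta},\qquad \varepsilon K\le m\le\min\{(1-\varepsilon)K,\ R-R^{1-c}\}.
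\end{equation}
Given $L=\lceil R^3\log^2R\rceil$ signals from \eqref{eq:model}, the algorithm with $N=\lceil R^{C_\star}\rceil$ outputs the columns of $D$ exactly, up to order and signs, with probability at least $1-1/R$. Its running time is polynomial in $R$.
\end{theorem}

The frame is not assumed to be random or in general position. For example, $D$ may be the union of the standard and discrete cosine bases, with any $m$ between $R/10$ and $R-R^{1-c}$. For any fixed redundancy $\rho>1$, the ratio $m/R$ may tend to $1$. This is the largest meaningful ratio, because $R$ independent filters annihilate only the zero signal.

The theorem does not cover noise, frames that are not tight, or the range $m>R-R^{1-c}$. The exponent $C_\star$ is large, so step A is not proposed as a practical method. We do not claim that the sample size is optimal.

\section{Related Works}

For $K=R$, the problem is complete dictionary learning, which has polynomial-time algorithms \cite{SWW,SQW}. Local recovery by alternating thresholding and Procrustes updates is also known for unitary operators \cite{RMN}. These results use the equivalence with a synthesis model, which fails for $K>R$: the codes $D^Tx$ then lie in a proper subspace of $\RR^K$. Guarantees for overcomplete synthesis dictionaries \cite{BKS,MSS} concern sparse combinations of the columns, whereas \eqref{eq:model} only makes $x$ orthogonal to some columns.

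For overcomplete analysis operators, the existing theory gives local optimality conditions \cite{Yaghoobi}, convergence to stationary points \cite{BJS}, generalization bounds \cite{Seibert}, and the one-step bounds of \cite{CHAF}. None of these recovers a planted operator. One can also view the task as finding hyperplanes that each contain a fraction $\alpha$ of the data. The general method of \cite{HM} needs $\alpha>1-1/R$. List-decodable regression \cite{KKK} allows constant $\alpha$, but requires a sum-of-squares certificate of anti-concentration, and we know of none for \eqref{eq:model}.

Besides \eqref{eq:chaf}, we borrow four ideas. Nonlinearities with zero average slope appear in FastICA \cite{Hyv} and orthogonal approximate message passing \cite{MP}. Comparing the smallest residuals with the true inliers is standard in robust regression \cite{BJK}. Step A is the Gaussian contraction method of \cite{MSS,SchS}. Gaussian elimination in random order was analyzed by martingales in \cite{KS}. The new ingredients are the contraction for \eqref{eq:code} and Lemmas~\ref{l:law} and~\ref{l:flat}, which determine the moment structure of \eqref{eq:model}.

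\section{Proof of Theorem~\ref{t:det}}

Step 3 keeps every column within $3\eta$ of its target. Fix $k$ and an iteration, and write $d=d_k$, $q=d_k^{(i)}$, $\Delta=q-d$ and $S=S(q)$. Thus $|\Delta|\le3\zeta^2$.

We first compare $S$ with $I_k$. By \eqref{c2}, $0\le|I_k|-|S|\le2\zeta L$. For $l\in I_k$ we have $q^Tx_l=\Delta^Tx_l$. The definition of $S$ and $\|\hat\Sigma\|\le2$ therefore give
\begin{equation}\label{eq:trim}
\sum_{l\in S}(q^Tx_l)^2\le\sum_{l\in I_k}(q^Tx_l)^2\le2L|\Delta|^2,
\qquad
\sum_{l\in S}(d^Tx_l)^2\le8L|\Delta|^2,
\end{equation}
where the last bound uses $d=q-\Delta$. At most $8L|\Delta|^2/\zeta^2\le\zeta L$ indices in $S$ can have $|d^Tx_l|>\zeta$. With \eqref{c3}, this gives $|S\setminus I_k|\le3\zeta L$, and then $|I_k\setminus S|\le5\zeta L$.

Next we bound the correlation. Put $\hat\Sigma_k=\frac1{\alpha L}\sum_{l\in I_k}x_lx_l^T$. The mismatch $e_{l,k}=z_{l,k}-d^Tx_l$ satisfies
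\begin{equation}\label{eq:corr}
\frac1L\sum_lx_le_{l,k}=(\hat\Sigma-\hat\Sigma_k)\Delta+\frac1{\alpha L}\Big(\sum_{l\in I_k\setminus S}-\sum_{l\in S\setminus I_k}\Big)x_l\,(q^Tx_l).
\end{equation}
Since $q$ and $d$ are unit vectors, $|d^T\Delta|=|\Delta|^2/2$. By \eqref{c1}, the first term has norm at most $|\Delta|^2/2+2\zeta|\Delta|\le3\zeta|\Delta|$. For every unit vector $w$ and index set $S'$, Cauchy--Schwarz and \eqref{c4} give
\begin{equation}\label{eq:small}
\frac1L\sum_{l\in S'}(w^Tx_l)^2\le\sqrt{M|S'|/L}.
\end{equation}
Apply this to the symmetric difference of $S$ and $I_k$, which has at most $8\zeta L$ elements. Together with \eqref{eq:trim}, it bounds the second term of \eqref{eq:corr} by $2\alpha^{-1}(8\zeta M)^{1/4}|\Delta|$. Hence
\[
\Big|\frac1L\sum_lx_le_{l,k}\Big|\le\frac{7(\zeta M)^{1/4}}{\alpha}|\Delta|\le\frac{|\Delta|}{16}.
\]

Summing squares over $k$ and applying \eqref{eq:chaf} with $\lambda_{\min}(\hat\Sigma)\ge1/2$ yields
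\[
\|D^\star-D\|_F\le\tfrac14\|D^{(i)}-D\|_F .
\]
Normalizing a column at most doubles its distance from the unit vector $d_k$. A column is reset only when its error exceeds $\eta$, and its error afterwards is at most $\eta$. Thus $\|D^{(i+1)}-D\|_F\le\frac12\|D^{(i)}-D\|_F$. \qed

\section{Proof of Corollary~\ref{c:exact}}

Keep the notation above. Theorem~\ref{t:det} gives $|\Delta|\le2^{-i}\eta\sqrt K<\gamma/\sqrt{8L}$. By \eqref{eq:trim}, every $l\in S$ has $|d^Tx_l|<\gamma$, so $S\subset I_k$ and $|I_k\setminus S|\le2\zeta L$. For a unit vector $w\perp d$, \eqref{c1} and \eqref{eq:small} give
\[
\frac1L\sum_{l\in S}(w^Tx_l)^2\ge\alpha(1-\zeta)-\sqrt{2\zeta M}>0 .
\]
The selected signals therefore lie in $d^\perp$ and span it. \qed

\section{Proof of Theorem~\ref{t:prob}}

We approximate $Q_\Lambda$, deduce the population moments, and pass to the sample by concentration. Throughout, $R$ is large and $C$ denotes constants depending only on $\varepsilon$ and $\beta$. By \eqref{eq:hyp}, $\rho\le1/\varepsilon$ and $\omega\le R^c$. Put
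\[
\theta:=R^{-\beta/2},\qquad\delta:=R^{-\beta/4}.
\]
We write $u\prec v$ if $|u|$ is at most $Cv$ times an absolute power of $\omega\log R$. This notation is used finitely many times, so we can choose $c=c(\beta)\le1/3$ such that every quantity below that is $\prec\delta^{1/6}$ is $o(1)$. One further restriction on $c$ appears in the proof of Lemma~\ref{l:law}. All estimates are uniform over $D$, $m$, indices and unit vectors.

We use three standard inequalities.
\begin{itemize}
\item \emph{Freedman's inequality} \cite{Freedman}. A martingale that starts at zero, has increments bounded by $b$, and has predictable quadratic variation at most $v$ ever exceeds $s$ in absolute value with probability at most $2\exp(-s^2/(2v+2bs))$. In particular, suppose that at most $R$ adapted increments satisfy, with deterministic bounds,
\begin{equation}\label{eq:freed}
\phi\prec\delta,\qquad\E[\phi\mid\text{past}]\prec\delta/R,\qquad\E[\phi^2\mid\text{past}]\prec\delta^2/R .
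\end{equation}
Then all their partial sums are $\prec\delta$ with probability at least $1-R^{-12}$.
\item \emph{Matrix Bernstein} \cite[Cor.~6.2.1]{Tropp}. Let $Z$ be a random matrix with both dimensions at most $R^3$, with $\|Z\|\le b$ and $\|\E ZZ^T\|,\|\E Z^TZ\|\le v$. With probability at least $1-R^{-10}$, the average of $L$ independent copies is within $C(\sqrt{v\log R/L}+b\log R/L)$ of $\E Z$ in operator norm.
\item \emph{Gaussian series} \cite[Thm.~4.1.1]{Tropp}. For fixed symmetric $R\times R$ matrices $Z_j$ and independent standard normal $g_j$, we have $\E\|\sum_jg_jZ_j\|\le(2\|\sum_jZ_j^2\|\log 2R)^{1/2}$.
\end{itemize}

\subsection{Approximation of the random projector}

Let $p_1,\dots,p_K$ be a uniformly random ordering of the filters, let $\F_t$ be generated by $p_1,\dots,p_t$, and let $\Lambda_t=\{p_1,\dots,p_t\}$. We take $\Lambda=\Lambda_m$. For $t\le m$, let $J_t$ be the complement of $\Lambda_t$, and define
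\[
r_t=R-t,\qquad K_t=K-t,\qquad\nu_t=r_t/K_t,\qquad h_t=\rho\nu_t,\qquad Q_t=Q_{\Lambda_t},
\]
\[
y_k^t=\frac{Q_td_k}{h_t},\qquad H^t=\frac{D^TQ_tD}{h_t},\qquad A_t=\frac R{r_t}Q_t,\qquad B_t(q)=\frac K{K_t}\sum_{k\in J_t}(q^Td_k)^2 .
\]
Given $\Lambda$, the signal $x$ has law $N(0,A_m)$.

\begin{lemma}\label{l:law}
For each unit vector $q$, with probability at least $1-3R^{-10}$, the following hold for all $t\le m$ and $k\in J_t$:
\begin{align}
|H^t_{kk}-1|&\le\delta,\label{law1}\\
q^T(y_k^t-d_k)&\prec\delta,\label{law2}\\
q^TA_tq-1-(B_t(q)-\rho)&\prec\delta.\label{law3}
\end{align}
\end{lemma}

\begin{proof}
We omit the index $t$ when it is clear, and write $\avg$ for the average over $J=J_t$. Note that $K_t\ge\varepsilon K$, $\nu\ge\varepsilon/\omega$, $h\ge1/\omega$ and $|y_k|\le\omega$. The rows and columns of $H$ outside $J$ vanish. From $DD^T=\rho I$ we get
\begin{equation}\label{eq:tight}
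\sum_py_pH_{pk}=\frac{y_k}\nu,\qquad H^2=\frac H\nu,\qquad\avg_p\,(q^Ty_p)^2=\frac{q^TQ_tq}{hr_t}\prec\frac1R .
\end{equation}
For $t<m$, put $a=\nu_t/\nu_{t+1}$. Then $1\le a\le1+2/r_t$ and $a(1-1/r_t)=1-1/K_t$. Given $\F_t$, the index $p=p_{t+1}$ is uniform on $J$. If $H_{pp}>0$, then
\begin{equation}\label{eq:update}
Q_{t+1}=Q_t-\frac{h\,y_py_p^T}{H_{pp}},\qquad y_k^{t+1}=a\Big(y_k-\frac{y_pH_{pk}}{H_{pp}}\Big).
\end{equation}
Suppose that \eqref{law1} holds at time $t$, and fix $k\in J$. Let $b_p=H_{pk}(1/H_{pp}-1)$ for $p\in J$, and $b_p=0$ otherwise. The first identity in \eqref{eq:tight} gives
\begin{equation}\label{eq:drift}
(a-1)y_k-\frac a{K_t}\sum_{p\in J\setminus\{k\}}\frac{y_pH_{pk}}{H_{pp}}=\frac{a-1}{K_t}\,y_k-\frac a{K_t}\sum_pb_py_p .
\end{equation}

\emph{Proof of \eqref{law1}.} Let $H_k$ be the $k$th column of $H$, and let $\mathbf e_k$ be the $k$th coordinate vector. For $k\in J$, define
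\[
\|v\|_{k,t}:=\Big(v_k^4+\nu_t\sum_{j\ne k}v_j^4\Big)^{1/4},\qquad X_k:=\|H_k-\mathbf e_k\|_{k,t}.
\]
These norms do not increase with $t$. At $t=0$, we have $X_k^4\le\rho^{-1}R^{-2\beta}\sum_j(d_j^Td_k)^2=\theta^4$. Let $\tau$ be the first time at which some $X_k$ exceeds $\delta$. Since $|H_{kk}-1|\le X_k$, it suffices to bound $\PP(\tau\le m)$.

Let $n$ be the least multiple of $4$ with $n\ge52/\beta$. Constants $C_n$ depend only on $n$. Put
\[
W_{kp}=\nu H_{kp}^2,\qquad Y_k=\Big(\theta^n+X_k^n+\sum_{p\in J}W_{kp}X_p^n\Big)^{1/n},\qquad\Phi_t=K\theta^n+\sum_{k\in J}X_k^n .
\]
Condition on $\F_t$, with $t<\min(\tau,m)$. By \eqref{eq:tight}, the symmetric matrix $W$ has row sums $H_{kk}\le2$. Summing over $k$, and applying H\"older's inequality, respectively, we get
\begin{equation}\label{eq:Y}
\sum_{k\in J}Y_k^n\le3\Phi_t,\qquad\sum_{p\in J}W_{kp}X_p^s\le2Y_k^s\quad(2\le s\le n).
\end{equation}
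Fix $k\in J$. Put $U_k=0$ and $U_p=H_pH_{pk}/H_{pp}-H_{pk}\mathbf e_p$ for $p\in J\setminus\{k\}$, and let $\phi_p=(a-1)H_k-aU_p$. If $p_{t+1}=p\ne k$, then by \eqref{eq:update} the vector $H_k^{t+1}-\mathbf e_k$ is $H_k-\mathbf e_k+\phi_p$ with its $p$th coordinate set to zero. If $p=k$, the index $k$ leaves $J$. In both cases, $k$ contributes at most $\|H_k-\mathbf e_k+\phi_p\|_{k,t}^n$ to $\Phi_{t+1}$.

We bound the mean of $\phi_p$ first. Multiplying \eqref{eq:drift} by $D^T$ gives
\[
\avg_p\phi_p=\frac{a-1}{K_t}H_k-\frac a{K_t}Hb+\frac a{K_t}(H_k-H_{kk}\mathbf e_k).
\]
By \eqref{eq:tight}, $\|Hb\|_\infty\le\sqrt{2/\nu}\,|b|$ and $|Hb|\le|b|/\nu$. Hence $\|Hb\|_{k,t}^4\le6|b|^4/\nu^2$. Also $|b|^2\le4\nu^{-1}\sum_pW_{kp}X_p^2\le8Y_k^2/\nu$. Using $K_t\nu=r_t$, $\|H_k\|_{k,t}\le2$ and $r_t^{-1/2}\le\theta$, we obtain
\begin{equation}\label{eq:mean}
\big\|\avg_p\phi_p\big\|_{k,t}\le C_nY_k/r_t .
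\end{equation}

For the higher moments, let $p\ne k$. Then $\|U_p\|_{k,t}\le2|H_{pk}|(|H_{pk}|+X_p)$. Since $X_k\le\delta\le\sqrt\nu$, we also have $H_{pk}^2\le X_k^2/\sqrt\nu\le X_k\le1$. Thus, for $2\le s\le n$,
\[
\frac1{K_t}\sum_{p\ne k}|H_{pk}|^{2s}\le\frac{X_k^{s-2}}{K_t}\sum_{p\ne k}H_{pk}^4\le\frac{X_k^s}{r_t},
\qquad
\frac1{K_t}\sum_{p\in J\setminus\{k\}}|H_{pk}|^sX_p^s\le\frac1{r_t}\sum_{p\in J}W_{kp}X_p^s .
\]
Together with \eqref{eq:Y} and $r_t^{-s}\le\theta^s/r_t$, this gives
\begin{equation}\label{eq:high}
\avg_p\|\phi_p\|_{k,t}^s\le C_nY_k^s/r_t\qquad(2\le s\le n).
\end{equation}

Because $4$ divides $n$, the function $u\mapsto\|v+u\phi\|_{k,t}^n$ is a polynomial. By H\"older's inequality, its coefficient of $u^s$ is at most $\binom ns\|v\|_{k,t}^{n-s}\|\phi\|_{k,t}^s$ in absolute value. Its coefficient of $u$ is linear in $\phi$. So \eqref{eq:mean} and \eqref{eq:high} imply
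\[
\avg_p\|H_k-\mathbf e_k+\phi_p\|_{k,t}^n\le X_k^n+C_nY_k^n/r_t .
\]
Summing over $k$ yields $\E[\Phi_{t+1}\mid\F_t]\le(1+C_n/r_t)\Phi_t$. Now $\Phi_0\le2K\theta^n$ and $\sum_{t<m}1/r_t\le\log\omega$. Markov's inequality for $\Phi_{\min(\tau,m)}$ gives
\[
\PP(\tau\le m)\le2K(\theta/\delta)^n\omega^{C_n}\le R^{-10},
\]
provided $c\le1/C_n$. This restriction depends only on $\beta$.

\emph{Proof of \eqref{law2}.} Fix $k$. While $t<\tau$ and $k\in J_t$, define the increment
\[
\phi=(a-1)\,q^Ty_k-a\,\one\{p\ne k\}\,(q^Ty_p)H_{pk}/H_{pp},\qquad p=p_{t+1},
\]
and set it to zero otherwise. Before time $\tau$ we have $H_{pk}\prec\delta$ for $p\ne k$, and $|b|\prec\delta$. With \eqref{eq:tight}, this gives the first and third bounds in \eqref{eq:freed}. The second follows from \eqref{eq:drift} and Cauchy--Schwarz, since $\sum_p(q^Ty_p)^2\prec1$. If $\tau>m$ and $k\in J_t$, the first $t$ increments sum to $q^T(y_k^t-d_k)$. Freedman's inequality and a union bound over $k$ prove \eqref{law2}, with additional failure probability at most $R^{-10}$.

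\emph{Proof of \eqref{law3}.} For $p=p_{t+1}$, equations \eqref{eq:tight} and \eqref{eq:update} and the definition of $B_t$ give
\begin{align*}
q^T(A_{t+1}-A_t)q&=-\frac{aK}{K_{t+1}}\Big(\frac{(q^Ty_p)^2}{H_{pp}}-\avg_j\,(q^Ty_j)^2\Big),\\
B_{t+1}(q)-B_t(q)&=-\frac K{K_{t+1}}\Big((q^Td_p)^2-\avg_j\,(q^Td_j)^2\Big).
\end{align*}
Put $\psi_j=a(q^Ty_j)^2/H_{jj}-(q^Td_j)^2$. The difference of the two increments is
\[
-\frac K{K_{t+1}}\Big(\psi_p-\avg_j\psi_j+a\avg_j\,(q^Ty_j)^2\big(H_{jj}^{-1}-1\big)\Big).
\]
Set this difference to zero from the first time that \eqref{law1} or \eqref{law2} fails. Before that time, $\psi_j\prec\delta(|q^Ty_j|+|q^Td_j|)$ for $j\in J$. Hence $\psi_j\prec\delta$ and $\avg_j\psi_j^2\prec\delta^2/R$. The last average in the display is $\prec\delta/R$. So \eqref{eq:freed} holds. Since $q^TA_0q=1$ and $B_0(q)=\rho$, Freedman's inequality proves \eqref{law3}.
\end{proof}

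\subsection{Population moments}

The usual formulas for sampling without replacement give $\E B_t(q)=\rho$ and
\[
\E[B_m(q)\mid k\in\Lambda]=\frac{K\big(\rho-(q^Td_k)^2\big)}{K-1},\qquad
\operatorname{Var}B_m(q)=\frac\alpha{1-\alpha}\cdot\frac K{K-1}\Big(\sum_k(q^Td_k)^4-\frac{\rho^2}K\Big).
\]
We always have $0\le q^TA_tq\le\omega$ and $0\le B_t(q)\le C$. The exceptional event in Lemma~\ref{l:law} therefore contributes $o(1)$ to their first two moments. Thus \eqref{law3} implies
\begin{equation}\label{eq:second}
\|\E A_t-I\|=o(1)\quad(t\le m),\qquad\big\|\E[xx^T\mid k\in\Lambda]-(I-d_kd_k^T)\big\|=o(1).
\end{equation}
Put $\Sigma=\E xx^T=\E A_m$ and $\mathcal C=\E[(A_m-\Sigma)\otimes(A_m-\Sigma)]$. Since $x$ is conditionally Gaussian, its fourth cumulant is
\begin{equation}\label{eq:cum}
\T_{abcd}=\mathcal C_{abcd}+\mathcal C_{acbd}+\mathcal C_{adbc}.
\end{equation}
In particular, for unit vectors $q$,
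\begin{equation}\label{eq:fourth}
\T(q,q,q,q)=3\operatorname{Var}(q^TA_mq)=\kappa\sum_k(q^Td_k)^4+o(1).
\end{equation}
Finally, if \eqref{law1} holds and $k\notin\Lambda$, then $d_k^Tx$ is conditionally Gaussian with variance $H^m_{kk}/(1-\alpha)\ge1/2$. Therefore
\begin{equation}\label{eq:ball}
\PP\big(k\notin\Lambda,\ |d_k^Tx|\le s\big)\le1.2\,s+3R^{-10}\qquad(s>0).
\end{equation}

\subsection{Upper bound for the unfolded cumulant}

Step A needs more than \eqref{eq:fourth}. For a fourth-order tensor, let $\|\T\|_\flat:=\sup_{|q|=1}\|\T(q,\cdot,\cdot,\cdot)\|_F$. This is the operator norm of its $R\times R^3$ unfolding. The following bound enters the exponent of the running time, so it must contain no power of $\omega$.

\begin{lemma}\label{l:flat}
$\|\T\|_\flat\le C$.
\end{lemma}

\begin{proof}
By \eqref{eq:cum}, it suffices to bound $\|\mathcal C\|_\flat$. For a set $\Lambda'$ of size $m-1$ and $k\notin\Lambda'$, put
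\[
v(\Lambda',k)=\sqrt\omega\,Q_{\Lambda'}d_k/|Q_{\Lambda'}d_k|,
\]
with the value zero if the denominator vanishes. Adding $k$ to $\Lambda'$ subtracts $v(\Lambda',k)^{\otimes2}$ from $\omega Q_{\Lambda'}$.

\emph{Estimates for one increment.} Write $p=p_m$, $v=v(\Lambda_{m-1},p)$, $y=y_p^{m-1}$ and $\lambda=\sqrt{\omega h_{m-1}}\le\sqrt{2/\varepsilon}$. Under \eqref{law1}, $v=\lambda y/(H_{pp}^{m-1})^{1/2}$. Always $|v|\le\sqrt\omega$. Hence \eqref{eq:tight} and Lemma~\ref{l:law} give, for each unit vector $w$,
\begin{equation}\label{eq:v2}
\E(w^Tv)^2\prec1/R,\qquad\E\big(w^T(v-\lambda y)\big)^2\prec\delta^2/R .
\end{equation}
Moreover, $\E(w^Td_p)^2=1/R$, and $w^T(v-\lambda d_p)\prec\delta$ except with probability $3R^{-10}$. It follows that
\begin{equation}\label{eq:v3}
\E|w^Tv|^3\prec1/R,\qquad\E|w^Td_p|^3\le1/R,\qquad\E|w^T(v-\lambda d_p)|^3\prec\delta/R .
\end{equation}

\emph{Martingale decomposition.} Let $\Gamma_t=\E[A_m\mid\F_t]-\E[A_m\mid\F_{t-1}]$, so that $\mathcal C=\sum_{t=1}^m\E[\Gamma_t\otimes\Gamma_t]$. Given $\F_t$, swap position $t$ of the ordering with a uniformly random position in $\{t,\dots,K\}$. The result has the law of the ordering given $\F_{t-1}$. Only swaps with the $K-m$ positions after $m$ change $\Lambda$, and those positions are exchangeable. Therefore
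\[
\Gamma_t=\frac{K-m}{K-t+1}\,\E\big[v(\Lambda\setminus\{p_t\},p_K)^{\otimes2}-v(\Lambda\setminus\{p_t\},p_t)^{\otimes2}\,\big|\,\F_t\big].
\]
Take a second ordering $(p'_s)$ that is a conditionally independent copy given $\F_t$. Then $\E[\Gamma_t\otimes\Gamma_t]$ is a sum of four tensors $\E[u\otimes u\otimes u'\otimes u']$, with coefficients in $[-1,1]$. Here $u$ is associated with an index $i\in\{p_t,p_K\}$, and $u'$ with an index $j\in\{p_t,p'_K\}$. Each of $(u,i)$ and $(u',j)$ has the law of $(v,p)$. In one of the four terms, $i=j=p_t$. In the other three, each value of $(i,j)$ has probability at most $1/(\varepsilon K^2)$. Since $m<R$, it remains to show that
\begin{equation}\label{eq:goal}
\|\E[f\,u\otimes u'\otimes u']\|_F\le C/R,\qquad f:=q^Tu,\quad|q|=1 .
\end{equation}

\emph{Replacing $u$ and $u'$ by filters.} Let $s_1,s_2,s_3$ be random vectors of length $\prec1$, and let tildes denote an independent copy of $(f,s_1,s_2,s_3)$. Using $|f\tilde f|\le(f^2+\tilde f^2)/2$, and then H\"older's inequality in the independent copy,
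\[
\|\E[f\,s_1\otimes s_2\otimes s_3]\|_F^2=\E\Big[f\tilde f\prod_{e=1}^3s_e^T\tilde s_e\Big]\le\E\Big[f^2\prod_{e=1}^3|s_e^T\tilde s_e|\Big]
\prec\E f^2\prod_{e=1}^3\sup_{|w|=1}\big(\E|w^Ts_e|^3\big)^{1/3}.
\]
The difference $u\otimes u'\otimes u'-\lambda^3d_i\otimes d_j\otimes d_j$ telescopes into three such products. Each contains a factor $u-\lambda d_i$ or $u'-\lambda d_j$. By \eqref{eq:v2} and \eqref{eq:v3}, its contribution to \eqref{eq:goal} is $\prec\delta^{1/6}/R$, which is $o(1/R)$.

\emph{The remaining term.} Put $\pi_{kk'}=\E[f\,\one\{i=k,\,j=k'\}]$. The Gram matrices of $\{d_k\}$ and $\{d_k\otimes d_k\}$ both have norm $\rho$; the latter is nonnegative with row sums $\rho$. Hence
\[
\|\E[f\,d_i\otimes d_j\otimes d_j]\|_F\le\rho\|\pi\|_F .
\]
In the three terms where $(i,j)$ is spread out, Cauchy--Schwarz gives $\|\pi\|_F^2\le\E f^2/(\varepsilon K^2)\prec R^{-3}$. In the term with $i=j$, the matrix $\pi$ is diagonal, with $\pi_{kk}=\E[(q^Tv)\one\{p=k\}]$. By Cauchy--Schwarz and \eqref{eq:v2}, replacing $v$ by $\lambda y$ changes $\|\pi\|_F$ by $\prec\delta/R$. Since $Q_{m-1}d_k=0$ for $k\in\Lambda_{m-1}$, we have the exact identity
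\[
\E[(q^Ty)\one\{p=k\}]=\frac{q^T\E[Q_{m-1}]d_k}{h_{m-1}K_{m-1}}=\frac{q^T\E[A_{m-1}]d_k}K .
\]
By \eqref{eq:second}, these numbers form a vector of length at most $2\sqrt\rho/K$. Thus $\|\pi\|_F\le C/R$ in all four terms, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Concentration of the training data}

Under \eqref{law1}, each step in \eqref{eq:update} lowers the rank by one, so $Q_\Lambda$ has rank $r$. A chi-squared tail bound then gives $\PP(|x|^2>4R)\le3R^{-10}+e^{-r/2}\le4R^{-10}$. Replace $x$ by $x\one\{|x|^2\le4R\}$. With probability at least $1-4LR^{-10}$, no training signal changes. By Cauchy--Schwarz, the population moments used below change by $\prec R^{-3}$ in Frobenius norm.

Apply matrix Bernstein to the truncated versions of $xx^T$ and $xx^T\one\{k\in\Lambda\}$, with $b=4R$ and $v=8R$. The deviations are $O(1/R)$. Next apply it to the truncated version of $Z=x(x^{\otimes3})^T$, for which $\|Z\|\le16R^2$ and $\|\E ZZ^T\|\le2(4R)^3$. For a symmetric third-order tensor $V$, Wick's formula gives
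\[
\E\langle V,g^{\otimes3}\rangle^2=6\|V\|_F^2+9\sum_a\Big(\sum_bV_{abb}\Big)^2\le15R\|V\|_F^2 .
\]
Conditioning on $\Lambda$, we get $\|\E Z^TZ\|\le4R\cdot15\omega^3R\le60R^3$. The deviation of the fourth moment in $\|\cdot\|_\flat$ is therefore $O((\log R)^{-1/2})$. The three product terms in $\hat\T$ deviate by at most $C\sqrt R\,\|\hat\Sigma-\Sigma\|$. Hence $\|\hat\T-\T\|_\flat=o(1)$. By Lemma~\ref{l:flat} and \eqref{eq:fourth}, there is a constant $C_0$ such that
\begin{equation}\label{eq:That}
\|\hat\T\|_\flat\le C_0,\qquad\sup_{|q|=1}\Big|\hat\T(q,q,q,q)-\kappa\sum_k(q^Td_k)^4\Big|=o(1).
\end{equation}

We also need a consequence of incoherence. For a unit vector $q$, at most $\rho R^{\beta/2}$ indices have $|q^Td_k|\ge\delta$. By Gershgorin's theorem, the Gram matrix of these filters has norm at most $1+\rho\theta$. The other indices contribute at most $\rho\theta$ to $\sum_k(q^Td_k)^4$. Thus
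\begin{equation}\label{eq:peak}
\sum_k(q^Td_k)^4\le\max_k(q^Td_k)^2+2\rho\theta .
\end{equation}

Now take $M=4+3/\varepsilon$ and $\zeta=(\varepsilon/112)^4/M$. Let $I_k$ index the signals whose set $\Lambda$ contains $k$. Condition \eqref{c1} follows from \eqref{eq:second} and the Bernstein bounds. Conditions \eqref{c2} and \eqref{c3} follow from Hoeffding's inequality, using \eqref{eq:ball} for the latter. Condition \eqref{c4} follows from \eqref{eq:That} and \eqref{eq:peak}, because
\[
\frac1L\sum_l(q^Tx_l)^4=\hat\T(q,q,q,q)+3(q^T\hat\Sigma q)^2\le\kappa+3+o(1)\le M .
\]
A union bound in \eqref{eq:ball} gives $\gamma\ge R^{-6}$ except with probability $O(KLR^{-6})$. All these conclusions hold together with probability $1-O(R^{-2}\log^2R)$.

\subsection{Initialization and combined bound}

Condition on a training set with these properties. By \eqref{eq:That} and \eqref{eq:peak}, every accepted vector $q$ has $(q^Td_k)^2\ge1-\eta^2/2$ for some $k$, and so lies within $\eta$ of $d_k$ or $-d_k$. Conversely, $q$ is accepted whenever $(q^Td_k)^2\ge1-\eta^2/16$ for some $k$.

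Fix $k$. Polarizing the second bound in \eqref{eq:That}, and using $\|\sum_{j\ne k}(d_j^Td_k)^2d_jd_j^T\|\le\rho R^{-2\beta}$, gives
\[
\|\hat\T(d_kd_k^T)-\kappa d_kd_k^T\|=o(1).
\]
Write $G=\xi\,d_kd_k^T+G'$, where $\xi=d_k^TGd_k$ is standard normal and independent of $G'$. The Gaussian series $\hat\T(G)$ has variance parameter $\|\hat\T\|_\flat^2$. By Jensen's inequality,
\[
\E\|\hat\T(G')\|\le\E\|\hat\T(G)\|\le C_0\sqrt{2\log2R}.
\]
For a constant $C_1\ge1$, Markov's inequality and the Gaussian tail show that the event
\[
\xi\ge C_1\sqrt{\log R},\qquad\|\hat\T(G')\|\le2C_0\sqrt{2\log2R}
\]
has probability at least $R^{-C_1^2}$. Since $\kappa\ge3\varepsilon$, we can choose $C_1$ so that, on this event,
\[
\Big\|\frac{\hat\T(G)}{\kappa\xi}-d_kd_k^T\Big\|\le\frac{\eta^2}{32}.
\]
Comparing Rayleigh quotients shows that the top eigenvector then has $(q^Td_k)^2\ge1-\eta^2/16$, so it is accepted.

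Take $C_\star=C_1^2+1$. With probability at least $1-Ke^{-R}$, step A accepts a vector near each filter, up to sign. Accepted vectors near the same filter have inner product above $1/2$ in absolute value, and those near different filters have inner product below $1/2$ in absolute value. Step B therefore retains exactly one vector per filter.

After reordering the columns of $D$ and changing their signs, all hypotheses of Theorem~\ref{t:det} hold. In step C, $2^i\ge R^{10}\ge\sqrt{8KL}/\gamma$, so Corollary~\ref{c:exact} shows that the output is exact. The total failure probability is $O(R^{-2}\log^2R)+Ke^{-R}\le1/R$. The algorithm uses $R^{C_\star+O(1)}$ operations. \qed

\begin{thebibliography}{99}

\bibitem{Nam} S.~Nam, M.~E. Davies, M.~Elad, and R.~Gribonval, ``The cosparse analysis model and algorithms,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~34, no.~1, pp.~30--56, 2013.

\bibitem{RPE} R.~Rubinstein, T.~Peleg, and M.~Elad, ``Analysis K-SVD: A dictionary-learning algorithm for the analysis sparse model,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~3, pp.~661--677, 2013.

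\bibitem{Yaghoobi} M.~Yaghoobi, S.~Nam, R.~Gribonval, and M.~E. Davies, ``Constrained overcomplete analysis operator learning for cosparse signal modelling,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~9, pp.~2341--2355, 2013.

\bibitem{Hawe} S.~Hawe, M.~Kleinsteuber, and K.~Diepold, ``Analysis operator learning and its application to image reconstruction,'' \emph{IEEE Trans. Image Process.}, vol.~22, no.~6, pp.~2138--2150, 2013.

\bibitem{Cai} J.-F. Cai, H.~Ji, Z.~Shen, and G.-B. Ye, ``Data-driven tight frame construction and image denoising,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~37, no.~1, pp.~89--105, 2014.

\bibitem{SS} M.~Sandbichler and K.~Schnass, ``Online and stable learning of analysis operators,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~1, pp.~41--53, 2019.

\bibitem{CHAF} I.~Y. Chun, D.~Hong, B.~Adcock, and J.~A. Fessler, ``Convolutional analysis operator learning: Dependence on training data,'' \emph{IEEE Signal Process. Lett.}, vol.~26, no.~8, pp.~1137--1141, 2019.

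\bibitem{SWW} D.~A. Spielman, H.~Wang, and J.~Wright, ``Exact recovery of sparsely-used dictionaries,'' in \emph{Proc. COLT}, 2012.

\bibitem{SQW} J.~Sun, Q.~Qu, and J.~Wright, ``Complete dictionary recovery over the sphere,'' Parts I and II, \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~2, 2017.

\bibitem{RMN} S.~Ravishankar, A.~Ma, and D.~Needell, ``Analysis of fast structured dictionary learning,'' \emph{Inf. Inference}, vol.~9, no.~4, pp.~785--811, 2020.

\bibitem{BKS} B.~Barak, J.~A. Kelner, and D.~Steurer, ``Dictionary learning and tensor decomposition via the sum-of-squares method,'' in \emph{Proc. STOC}, 2015.

\bibitem{MSS} T.~Ma, J.~Shi, and D.~Steurer, ``Polynomial-time tensor decompositions with sum-of-squares,'' in \emph{Proc. FOCS}, 2016.

\bibitem{BJS} C.~Bao, H.~Ji, and Z.~Shen, ``Convergence analysis for iterative data-driven tight frame construction scheme,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~38, no.~3, pp.~510--523, 2015.

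\bibitem{Seibert} M.~Seibert, J.~W\"ormann, R.~Gribonval, and M.~Kleinsteuber, ``Learning co-sparse analysis operators with separable structures,'' \emph{IEEE Trans. Signal Process.}, vol.~64, no.~1, pp.~120--130, 2016.

\bibitem{HM} M.~Hardt and A.~Moitra, ``Algorithms and hardness for robust subspace recovery,'' in \emph{Proc. COLT}, 2013.

\bibitem{KKK} S.~Karmalkar, A.~Klivans, and P.~Kothari, ``List-decodable linear regression,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{Hyv} A.~Hyv\"arinen, ``Fast and robust fixed-point algorithms for independent component analysis,'' \emph{IEEE Trans. Neural Netw.}, vol.~10, no.~3, pp.~626--634, 1999.

\bibitem{MP} J.~Ma and L.~Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol.~5, pp.~2020--2033, 2017.

\bibitem{BJK} K.~Bhatia, P.~Jain, and P.~Kar, ``Robust regression via hard thresholding,'' in \emph{Proc. NIPS}, 2015.

\bibitem{SchS} T.~Schramm and D.~Steurer, ``Fast and robust tensor decomposition with applications to dictionary learning,'' in \emph{Proc. COLT}, 2017.

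\bibitem{KS} R.~Kyng and S.~Sachdeva, ``Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple,'' in \emph{Proc. FOCS}, 2016.

\bibitem{Freedman} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, no.~1, pp.~100--118, 1975.

\bibitem{Tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, no.~1--2, pp.~1--230, 2015.

\end{thebibliography}

\end{document}
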